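\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[T1]{fontenc}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,float,booktabs,cite,url}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\widehat{\bm H}}
\newcommand{\Ht}{\widetilde{\bm H}}

\title{\LARGE \bf The Cost of Not Forming the Hessian:\\
Memory--Sample Tradeoffs for Log-Determinant Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix-free methods estimate the log-determinant of an expected Hessian, such as a Fisher information matrix, while storing far fewer than its $d^2$ entries. We show that this saving has an unavoidable statistical price. Suppose that $d$ is large, the eigenvalues lie in a fixed interval $[1,\kappa]$, and the sample Hessian has variance at most $v\ge1/d$ in every matrix direction. Consider any estimator that reads independent data sets in sequential passes and carries $S\le d^2$ bits from one to the next. To reach absolute error $\eta\le cd$, it needs $\Omega(vd^3/(S\eta^2))$ data-set visits in the worst case, however many function or derivative evaluations it makes. This is $d^2/S$ times the Cram\'er--Rao order. A one-pass estimator attains the bound within a factor $\mathcal O(\log(2vd))$ when the memory holds a few vectors and $\eta\le d/\sqrt{S\log d}$. A second attains it within a constant factor when $\eta\le\min\{e^{-\log^2d},1/v\}$ and $S\ge C\log^2(1/\eta)$. We also prove a version of the lower bound for the Fisher information of Gaussian linear regression, with a squared-logarithmic loss for multiple passes.
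\end{abstract}

\section{Introduction}

The determinant of an information matrix summarizes how well an experiment identifies a model. It fixes the approximate volume of a confidence region and is the objective of D-optimal design \cite{pronzato}. For complicated models the Fisher information matrix (FIM) has no closed form, and it is obtained by averaging Hessian estimates over simulated data sets \cite{spall2005}. With $d$ parameters, this average occupies order $d^2$ storage.

Zhang and Spall \cite{zs} avoid that storage with SPSA-SLQ, which joins simultaneous perturbation differences \cite{spall1992} to stochastic Lanczos quadrature \cite{hutchinson,ubaru}. They report a 65\% memory saving at $d=3002$ and prove a local error bound, while noting that their cost table does not compare methods at equal accuracy. In their sensor study, SPSA-SLQ draws 41,472 simulated data sets per run, whereas a full-matrix method with the same evaluation budget draws four. This raises the question of whether a better matrix-free method could be as economical with data as one that stores the matrix.

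Existing theory does not answer it. For $n$ Gaussian observations and unlimited memory, Cai, Liang, and Zhou \cite{clz} show that the minimax mean-square error for the log-determinant of the covariance is asymptotically $2d/n$ when $d/n\to0$. Matrix-vector lower bounds \cite{wimmer,dem} restrict access to the matrix and leave memory free. Memory--sample tradeoffs are known for parity learning, regression, and other statistical tasks \cite{raz,ssv,highdim}. The nearest analogue of our question concerns the entropy of a discrete distribution. Aliakbarpour et al.\ \cite{amnw} conjectured that small memory inflates its sample cost by about the alphabet size, and a recent preprint \cite{entropy} obtains streaming lower bounds for entropy through Fisher information. We know of no earlier memory--sample tradeoff for log-determinants.

We prove that, for well-conditioned matrices, the worst-case statistical efficiency of an estimator with $S$ bits is $\mathcal O(S/d^2)$, even if it replays its data in several passes (Theorem~\ref{thm:lower}). Two estimators show that this order is attained, up to a logarithm at moderate accuracy and up to a constant at very high accuracy (Corollary~\ref{cor:rate} gives the ranges). Theorem~\ref{thm:gauss} finds the same obstruction in the Gaussian model of \cite{clz}. The lower bounds build on a two-party inequality of Hadar, Liu, Polyanskiy, and Shayevitz \cite{hlps}.

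\section{Problem Formulation}

Let $\xi$ be a random data set and $\phi(\bm\theta;\xi)$ a sample criterion with $\bm\theta\in\R^d$, $d\ge2$. At a given point $\bm\theta_0$, write $\Hh=\nabla^2\phi(\bm\theta_0;\xi)$. The target is
\begin{equation}
\mathcal L=\log\det\bm H,\qquad \bm H=\E\Hh .
\end{equation}
We write $\langle\bm A,\bm B\rangle=\tr(\bm A^\top\bm B)$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms. Logarithms, relative entropy $\KL$, and mutual information $I$ use base $e$. Unless stated otherwise, the positive constants $c,C,d_0$ depend only on $\kappa$ below and may change between occurrences.

\begin{assumption}\label{ass}
For known $\kappa>1$ and $v\ge1/d$, we have $\bm I\preceq\bm H\preceq\kappa\bm I$ and
\begin{equation}
\Var\langle\bm A,\Hh\rangle\le v\|\bm A\|_F^2\quad\text{for all }\bm A\in\R^{d\times d}.
\label{eq:var}
\end{equation}
\end{assumption}

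The gradient of $\mathcal L$ is $\bm H^{-1}$, so the linearized variance of a full-matrix estimate from $n$ data sets is at most $vd/n$. The benchmark for error $\eta$ is therefore $vd/\eta^2$ data sets.

\emph{Estimators with limited memory.} An $(n,p,S)$-estimator visits independent data sets $\xi_1,\ldots,\xi_n$ in order, $p$ times, for a total of $np$ visits. During a visit it has complete access to the current data set, unlimited computation and workspace, and fresh random numbers. It carries only a state of $S$ bits to the next visit. The measurable update rule may depend on the visit number, and the output is computed from the final state $M$. Restarting a simulation from its initial seed corresponds to another pass. The estimator is \emph{$\eta$-accurate} on a class of models if, for each model in the class, its error is at most $\eta$ with probability at least $2/3$. The default class is that of Assumption~\ref{ass}.

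\emph{Fisher information.} If $\phi$ is the negative log-likelihood of a regular model and $\xi$ is simulated at $\bm\theta_0$, then $\bm H$ is the FIM \cite{spall2005}. In \emph{Gaussian regression}, $\xi$ consists of a regressor $\bm x\sim\mathcal N(\bm0,\bm F)$ and a response with law $\mathcal N(\bm\theta_0^\top\bm x,1)$. Here $\Hh=\bm x\bm x^\top$ and $\bm H=\bm F$. If $\bm I\preceq\bm F\preceq\kappa\bm I$, then \eqref{eq:var} holds with $v=2\kappa^2$. Estimating $\mathcal L$ amounts to estimating the differential entropy of $\bm x$. Averaging the criterion over $k$ observations divides $v$ by $k$, so $v$ is of order $1/d$ when a data set has order $d$ observations.

\section{Estimators with Prescribed Memory}

The first estimator combines a power series \cite{barry}, independent noisy products \cite{adams}, unbiased rounding \cite{qsgd}, and multilevel allocation \cite{hallman}. The second removes a logarithmic factor at high accuracy.

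\subsection{Rounded Block Products}

Put $\gamma=1-1/(2\kappa)$ and $\bm T=(\bm I-\bm H/\kappa)/\gamma$, and define $\widehat{\bm T}$ from $\Hh$ in the same way. Then $\|\bm T\|_2\le\gamma$, $\Var\langle\bm A,\widehat{\bm T}\rangle\le4v\|\bm A\|_F^2$, and
\begin{equation}
\mathcal L=d\log\kappa-\sum_{k\ge1}\frac{\gamma^k}{k}\tr\bm T^k .
\label{eq:series}
\end{equation}

Choose a block width $1\le q\le d$. Divide the coordinates uniformly at random into $q$ groups whose sizes differ by at most one. The \emph{probe} $\bm Z\in\R^{d\times q}$ has an independent random sign in position $(i,j)$ if $i$ belongs to group $j$, and zero otherwise. Thus $\|\bm Z\|_F^2=d$ and $\|\bm Z\|_2^2\le2d/q$.

Set $N=\lceil16\kappa vd\rceil$ and $\tau=(2\kappa N)^{-1/2}$. For $\bm X\in\R^{d\times q}$, let $2^\nu$ be the largest power of two not exceeding $\max\{1,\|\bm X\|_F/\sqrt d\}$, and put $\Delta=\tau2^\nu/\sqrt q$. Define $\mathcal R(\bm X)$ by rounding the entries independently and without bias to adjacent multiples of $\Delta$. The variance of each entry is at most
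\begin{equation}
\Delta^2/4\le\tau^2(d+\|\bm X\|_F^2)/(4dq).
\label{eq:round}
\end{equation}
We store an integer $j$ in a prefix code of length $\mathcal O(\log(2+|j|))$. The integer matrix $\mathcal R(\bm X)/\Delta$ has Frobenius norm at most $3\sqrt{dq}/\tau$. By Jensen's inequality it occupies $\mathcal O(dq\log(2/\tau))$ bits.

Starting from $\bm V_0=\bm Z$, obtain $\bm V_k=\bm W_N$ from $N$ new data sets by setting $\bm W_0=\bm0$ and
\begin{equation}
\bm X_i=\bm W_{i-1}+\widehat{\bm T}_i\bm V_{k-1}/N,\qquad \bm W_i=\mathcal R(\bm X_i).
\label{eq:update}
\end{equation}

\begin{lemma}[Moments of block products]\label{lem:block}
Under Assumption~\ref{ass}, every $\bm X_i$ satisfies $\E\|\bm X_i\|_F^2\le d$, and $Y_k=\langle\bm Z,\bm V_k\rangle$ satisfies
\begin{equation}
\E Y_k=\tr\bm T^k,\qquad \Var Y_k\le4d/q .
\end{equation}
\end{lemma}
\begin{proof}
Suppose $\E\|\bm V_{k-1}\|_F^2\le d$. Both $\bm X_i$ and $\bm W_i$ equal $(i/N)\bm T\bm V_{k-1}$ plus sampling and rounding errors that are martingale differences. By \eqref{eq:var}, applied entry by entry, one sampling error has mean-square Frobenius norm at most $4vd^2/N^2$. By \eqref{eq:round}, rounding an input of mean-square norm at most $d$ contributes at most $\tau^2d/2$. Induction through $\bm X_1,\bm W_1,\bm X_2,\ldots$ bounds all their mean-square norms by
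\[
d\,(\gamma^2+4vd/N+N\tau^2/2)\le d .
\]
Induction on $k$ proves the first claim.

Let $\bm E_j=\bm V_j-\bm T\bm V_{j-1}$. Then
\[
Y_k=\langle\bm Z,\bm T^k\bm Z\rangle+\sum_{j\le k}\gamma^{k-j}\langle\bm A_j,\bm E_j\rangle,
\]
where $\bm A_j=(\bm T/\gamma)^{k-j}\bm Z$ has $\|\bm A_j\|_2^2\le2d/q$ and $\|\bm A_j\|_F^2\le d$. Given $\bm Z$, the terms of the sum are martingale differences, and
\[
\E\langle\bm A_j,\bm E_j\rangle^2\le\frac{4v}{N}\E\|\bm A_j\bm V_{j-1}^\top\|_F^2+\frac{N\tau^2d}{2q}\le\frac{3d}{4\kappa q}.
\]
Since $\sum_{i\ge0}\gamma^{2i}\le2\kappa$, the sum has variance at most $3d/(2q)$. Two distinct coordinates share a group with probability at most $(\lceil d/q\rceil-1)/(d-1)\le1/q$. Hence $\langle\bm Z,\bm T^k\bm Z\rangle$ has mean $\tr\bm T^k$ and variance at most $2\|\bm T^k\|_F^2/q\le2d/q$.
\end{proof}

\subsection{Block Series Estimator}

For a tolerance $0<\eta\le d$, define
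\begin{equation}
m=\Big\lceil\kappa\log\frac{8\kappa d}{\eta}\Big\rceil,\qquad
n_k=\Big\lceil\frac{64\,d\,\gamma^k\log^2(4\kappa)}{q\eta^2}\Big\rceil .
\label{eq:alloc}
\end{equation}
Algorithm~\ref{alg} uses $n=N\sum_{k=1}^mn_k$ data sets.

\begin{algorithm}[t]
\caption{Block series estimator}\label{alg}
\textbf{Given:} $\kappa$, $v$, width $q$, tolerance $\eta$, and $m,n_k$ from \eqref{eq:alloc}.

Set a running total to zero. Carry out Steps 1--3 for $l=1,\ldots,n_1$, then Step 4.
\begin{enumerate}
\item \textbf{Draw a probe.} Generate a new $\bm Z$.
\item \textbf{Multiply.} For each $k\le m$ with $n_k\ge l$, compute $\bm V_k$ by \eqref{eq:update}. If some $\|\bm X_i\|_F^2>12nd$, stop and return zero.
\item \textbf{Accumulate.} As each $\bm V_k$ is completed, add $\gamma^kY_k/(kn_k)$, rounded to a multiple of $\eta/(4n)$, to the total.
\item \textbf{Return} $d\log\kappa$ minus the total.
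\end{enumerate}
\end{algorithm}

\begin{theorem}[Cost at block width $q$]\label{thm:block}
Under Assumption~\ref{ass}, for $1\le q\le d$ and $0<\eta\le d$, Algorithm~\ref{alg} is an $\eta$-accurate $(n,1,S)$-estimator with
\begin{align}
n&\le Cvd\,\big[d/(q\eta^2)+\log(2d/\eta)\big],\label{eq:nblock}\\
S&\le C\big[dq\log(2vd)+\log(2+1/\eta)\big].\label{eq:sblock}
\end{align}
\end{theorem}
\begin{proof}
First omit the stopping rule and the rounding of the total. Truncating \eqref{eq:series} causes bias at most $d\sum_{k>m}\gamma^{2k}\le2\kappa de^{-m/\kappa}\le\eta/4$. By Lemma~\ref{lem:block} and Minkowski's inequality, the standard deviation is at most
\[
\sum_{k\le m}\frac{\gamma^k}{k}\sqrt{\frac{4d}{qn_k}}\le\frac{\eta}{4\log(4\kappa)}\sum_{k\ge1}\frac{\gamma^{k/2}}k\le\frac\eta4 .
\]
A deviation above $\eta/2$ thus has probability at most $1/4$. Rounding the total adds at most $\eta/4$. The stopping rule is triggered with probability at most $1/12$, by Markov's inequality. This proves accuracy.

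Summing \eqref{eq:alloc} gives \eqref{eq:nblock}. The state consists of $\bm Z$, two rounded matrices, their exponents, and the total. Because of the stopping rule, the exponents and total need $\mathcal O(\log(2nd/\eta))$ bits. This gives \eqref{eq:sblock}.
\end{proof}

\subsection{High Accuracy without a Logarithmic Loss}

When $\eta$ is small, a rough copy of $\bm H$ is much cheaper to measure than $\mathcal L$. The estimator can therefore remeasure this copy whenever it needs an entry. Rounding to a randomly shifted grid makes the repeated measurements agree, a device from \cite{sakszhou,replic}.

\begin{theorem}[High-accuracy cost]\label{thm:high}
Under Assumption~\ref{ass}, let $d\ge d_0$, $0<\eta\le\min\{e^{-\log^2d},1/v\}$, and $C\log^2(1/\eta)\le S\le d^2$. There is an $\eta$-accurate $(n,1,S)$-estimator with $n\le Cvd^3/(S\eta^2)$.
\end{theorem}
\begin{proof}
Put $\ell=\log(1/\eta)$. Since $\log d\le\sqrt\ell$, we have $d^{\mathcal O(\log\ell)}=\eta^{-o(1)}$ as $d\to\infty$. The procedure will use at most $\eta^{-4}$ data sets. By Markov's inequality, with probability $1-o(1)$ none of their Hessian entries exceeds $\eta^{-4}$ in magnitude. On this event, words of $\mathcal O(\ell)$ bits make the error of each running average at most $\eta^2$. The procedure stops if it would exceed its memory or data budget.

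\emph{A reproducible pilot.} Let $\Delta=\sqrt\eta/(4d)$ and $J=100d^2$. Draw and store one shift $u$, uniform on $\{j\Delta/J:0\le j<J\}$. Let $\Ht$ be $\bm H$ with each entry rounded down to $u+\Delta\mathbb Z$. It is symmetric, and $\|\Ht-\bm H\|_F\le\sqrt\eta/4$. For each entry of $\bm H$, at most one shift puts a grid point at distance less than $\Delta/(2J)$. With probability at least $0.99$, this happens for no entry.

To \emph{read} $\widetilde H_{ij}$, average $\widehat H_{ij}$ over $\lceil64vJ^2/\Delta^2\rceil$ new data sets. The sampling error is at most $\Delta/(4J)$ with probability at least $3/4$. Take the median of $\mathcal O(\ell)$ such averages and round it down to the grid. A read fails with probability at most $\eta$, and it uses $v\eta^{-1-o(1)}$ data sets and $\mathcal O(\ell^2)$ bits.

\emph{Computing with the pilot.} The spectrum of $\Ht$ lies in $[3/4,\kappa+1/4]$. Power series of length $\mathcal O(\ell)$ in $\bm B=\bm I-\Ht/(2\kappa)$ therefore give $\log\det\Ht$ and the entries of $\Ht^{-1}$ within $\eta^2/2$. Compute an entry of $\bm B^k$ recursively from $\bm B^k=\bm B^{\lfloor k/2\rfloor}\bm B^{\lceil k/2\rceil}$. The recursion has depth $\mathcal O(\log\ell)$, stores a constant number of words per level, and makes $(2d)^{\mathcal O(\log\ell)}=\eta^{-o(1)}$ reads. Arithmetic errors grow by a factor $\mathcal O(d)$ per level, so $\mathcal O(\ell)$-bit words keep them below $\eta^2/2$. With correct reads the computation is deterministic. It defines one matrix $\bm A$, entrywise within $\eta^2$ of $\Ht^{-1}$, whose entries are available on demand.

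Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
\begin{equation}
\big|\mathcal L-\log\det\Ht+d-\langle\bm A,\bm H\rangle\big|\le\eta/9+o(\eta).
\label{eq:onestep}
\end{equation}

\emph{Measuring the linear term.} We have $\|\bm A\|_F\le2\sqrt d$. Expand $\sqrt d\bm A=\sum_{j\ge0}2^{-j}\bm A_j$, where $\bm A_0$ contains the integer parts and the other $\bm A_j$ contain the binary digits. Retaining $\mathcal O(\ell)$ terms changes \eqref{eq:onestep} by $o(\eta)$. Each $\|\bm A_j\|_F\le3d$, so the prefix code of $\bm A_j$ has $\mathcal O(d^2)$ bits, with $\mathcal O(\log d)$ bits for any one entry. Cut the entries greedily into $\mathcal O(d^2/S)$ consecutive pieces of at most $S/2$ bits.

Load one piece at a time. Average its inner product with $\Hh$ over $N_j=\lceil400\,vd\,2^{-j}/\eta^2\rceil$ new data sets, and add the result to a total with weight $2^{-j}/\sqrt d$. If reads are replaced by their exact values, these averages are independent given $u$, and the total has variance at most
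\[
\sum_j\frac{4^{-j}v\|\bm A_j\|_F^2}{dN_j}\le\frac{18\eta^2}{400}.
\]
Its sampling error exceeds $\eta/2$ with probability at most $0.18$. There are $\eta^{-o(1)}$ reads in all, so the actual procedure agrees with this exact-read version except with probability $0.01+o(1)$. Equation~\eqref{eq:onestep} gives accuracy. The pieces use $\mathcal O(d^2/S)\sum_jN_j=\mathcal O(vd^3/(S\eta^2))$ data sets, and the reads use only $v\eta^{-1-o(1)}$.
\end{proof}

\begin{remark}[Function values]
For a quadratic sample criterion, a four-point difference on one data set gives an entry of $\Hh\bm V$ exactly. Algorithm~\ref{alg} then needs $4dq$ function values and $\mathcal O(dq)$ words of workspace per visit. More generally, suppose $\nabla^2\phi(\cdot\,;\xi)$ is Lipschitz near $\bm\theta_0$ with a square-integrable constant. The symmetric matrix $\bm D_h$ of four-point coordinate differences converges to $\Hh$ in mean square as the step $h\to0$. For small $h$, $2\bm D_h$ satisfies Assumption~\ref{ass} with parameters $(3\kappa,5v)$, and $\log\det\E\bm D_h\to\mathcal L$. Both estimators can be applied to it, with entries computed as needed.
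\end{remark}

\section{Lower Bounds for All Estimators}

Each lower bound draws a hidden matrix $\bm G$ and constructs two data laws from it. Except on an event of probability $0.01$, both belong to the required class and their targets differ by at least $3\eta$. Given $\bm G$, an $\eta$-accurate output then identifies the law with error probability at most $1/3+0.01$. Hence the two laws of $(\bm G,M)$ satisfy
\begin{equation}
\operatorname{TV}\ge0.3,\qquad\KL\ge0.18,
\label{eq:test}
\end{equation}
where TV is total variation distance and the second bound is Pinsker's inequality. We bound these distances from above for every fixed value of the estimator's random numbers, so the estimator may be taken deterministic.

A \emph{standard} matrix has independent $\mathcal N(0,1)$ entries. If its size is $k\times l$, its spectral norm exceeds $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$ \cite{ds}. Throughout, $r=\lfloor d/2\rfloor$ and $\bm G$ is a standard $r\times r$ matrix. For $d\ge d_0$, with probability at least $0.99$,
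\begin{equation}
\|\bm G\|_2\le3\sqrt r,\qquad\|\bm G\|_F^2\ge r^2/2 .
\label{eq:good}
\end{equation}

\subsection{Correlated Gaussian Inputs}

Two parties hold $\bm X,\bm Y\in\R^D$, where the $(X_i,Y_i)$ are independent jointly normal pairs with standard marginals. They alternate messages, each a possibly randomized function of the sender's input and the earlier messages. Let $\Pi$ be the list of messages, and let $P^\delta$ be the law when all correlations equal $\delta$. Hadar et al.\ \cite[Eq.~(10), Theorems 4 and 5]{hlps} prove that
\begin{equation}
\KL(P^\delta_{\bm X,\Pi}\,\|\,P^0_{\bm X,\Pi})\le\delta^2I(\Pi;\bm X,\bm Y).
\label{eq:hlps}
\end{equation}
We need two consequences. The shift of correlation by common randomness in the first also comes from \cite{hlps}.

\begin{lemma}[Unequal correlations]\label{lem:two}
Let $0<\delta<1$.

(a) Suppose pair $i$ has correlation $\rho_i'$ under $P'$ and $\rho_i$ under $P$, where $0\le\rho_i<1$ and $0\le\rho_i'-\rho_i\le\delta(1-\rho_i)$. If $\Pi$ has $K$ bits, then $\KL(P'_{\bm X,\Pi}\|P_{\bm X,\Pi})\le\delta^2K$. If $\delta^2\le1/2$, this divergence is also at most $\delta^2D$.

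(b) If jointly normal vectors $\bm X,\bm Y$ have canonical correlations at most $\delta$, and a finite-valued $M$ is independent of $\bm X$ given $\bm Y$, then $I(M;\bm X)\le\delta^2I(M;\bm Y)$.
\end{lemma}
\begin{proof}
(a) Put $t_i=(\rho_i'-\rho_i)/(\delta(1-\rho_i))$. Take pairs $(\widetilde X_i,\widetilde Y_i)$ of correlation $\delta$ or $0$, and independent standard normal $W_i,W_i'$. Then
\begin{align*}
X_i&=\sqrt{\rho_i}\,W_i+\sqrt{1-\rho_i}\,\widetilde X_i,\\
Y_i&=\sqrt{\rho_i}\,W_i+\sqrt{1-\rho_i}\,\big(t_i\widetilde Y_i+(1-t_i^2)^{1/2}W_i'\big)
\end{align*}
have correlation $\rho_i'$ or $\rho_i$, respectively. Condition on $\bm W,\bm W'$ and apply \eqref{eq:hlps}. The second bound follows from the divergence $-\frac D2\log(1-\delta^2)$ between the laws of $(\widetilde{\bm X},\widetilde{\bm Y})$.

(b) Pass to canonical coordinates, adding independent coordinates to equalize dimensions. Then $\bm X$ can be generated by adding independent noise to scaled coordinates of a vector $\widetilde{\bm X}$ that has correlation $\delta$ with $\bm Y$ in every coordinate. Regard $M$ as a single message from the holder of $\bm Y$. Equation~\eqref{eq:hlps} reads $I(M;\widetilde{\bm X})\le\delta^2I(M;\bm Y)$, and $I(M;\bm X)\le I(M;\widetilde{\bm X})$.
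\end{proof}

\subsection{Additivity over Windows}

Divide the data indices into consecutive windows. For a window $\mathcal W$, let $\Pi_{\mathcal W}$ list the states entering and leaving it in all passes. This list has $2pS$ bits. The next lemma uses the rectangle property of communication protocols, as in \cite{bjks}.

\begin{lemma}[Window decomposition]\label{lem:window}
Let $\Gamma$ have the same law under $P$ and $Q$, and let the windows be independent given $\Gamma$ under both. Obtain $P^{\mathcal W}$ from $P$ by giving window $\mathcal W$ alone its conditional law under $Q$. For a deterministic estimator,
\begin{equation}
\KL(P_{\Gamma,M}\|Q_{\Gamma,M})\le\sum_{\mathcal W}\KL(P_{\Gamma,\Pi_{\mathcal W}}\|P^{\mathcal W}_{\Gamma,\Pi_{\mathcal W}}).
\label{eq:window}
\end{equation}
\end{lemma}
\begin{proof}
Fix $\Gamma$. A consistent list $\pi$ of all boundary states occurs exactly when every window maps its $p$ listed entering states to its $p$ listed leaving states. Each of these conditions involves the data of one window. Thus $P(\pi)=\prod_{\mathcal W}f_{\mathcal W}(\pi_{\mathcal W})$ and $Q(\pi)=\prod_{\mathcal W}g_{\mathcal W}(\pi_{\mathcal W})$, and the divergence between these laws is $\sum_{\mathcal W}\E_P\log(f_{\mathcal W}/g_{\mathcal W})$. Summing out the other states shows that $\Pi_{\mathcal W}$ has laws $f_{\mathcal W}h_{\mathcal W}$ under $P$ and $g_{\mathcal W}h_{\mathcal W}$ under $P^{\mathcal W}$, with the same function $h_{\mathcal W}$. After averaging over $\Gamma$, the summands are therefore those in \eqref{eq:window}. Finally, $M$ is a function of $\pi$.
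\end{proof}

\subsection{General Expected Hessians}

The construction below changes the strength of the hidden matrix and compensates in the noise. The law of a single data set, averaged over $\bm G$, stays the same. The change can then be detected only by comparing different data sets through the memory.

\begin{theorem}[Memory--sample lower bound]\label{thm:lower}
Let $f\in C^2[1,\kappa]$ be nonaffine, for example $f=\log$. There are $c,d_0$, depending only on $f$ and $\kappa$, with the following property. If $d\ge d_0$, $0<\eta\le cd$, and an $(n,p,S)$-estimator of $\tr f(\bm H)$ is $\eta$-accurate for all quadratic sample criteria satisfying Assumption~\ref{ass}, then
\begin{equation}
n\ge\frac{c\,vd^3}{\eta^2\min\{pS,d^2\}} .
\label{eq:lower}
\end{equation}
\end{theorem}
\begin{proof}
Choose $[\lambda-w,\lambda+w]\subset[1,\kappa]$, with $0<w\le1$, on which $|f''|\ge c_f>0$. With independent standard $r\times r$ matrices $\bm Z_t$, let
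\begin{align*}
\bm Y_t&=\rho\bm G+\sqrt{1-\rho^2}\,\bm Z_t,\\
\Hh_t&=\lambda\bm I+\sqrt{v/2}\begin{pmatrix}\bm0&\bm Y_t^\top\\\bm Y_t&\bm0\end{pmatrix}.
\end{align*}
Pad the block matrix with zeros if $d$ is odd. The data set is $\bm Y_t$, and the criterion is $\frac12\bm\theta^\top\Hh_t\bm\theta$. Given $\bm G$, condition \eqref{eq:var} holds. The eigenvalues of $\bm H$ are $\lambda\pm\rho\sqrt{v/2}\,s_i$, where $s_i$ are the singular values of $\bm G$, together with $\lambda$ if $d$ is odd.

Compare $\rho=w/(6\sqrt{vr})$ with $\rho'=(1+\varepsilon)\rho$, where $\varepsilon=216\eta/(c_fw^2r)\le1$. Since $vr\ge1/3$, we have $\rho^2\le1/12$. On \eqref{eq:good}, both spectra lie in $[\lambda-w,\lambda+w]$. The derivative of $g(x)=f(\lambda+x)+f(\lambda-x)$ has constant sign on $(0,w]$ and magnitude at least $2c_fx$. Hence the targets differ by at least
\[
2c_f\varepsilon\rho^2(v/2)\|\bm G\|_F^2\ge c_f\varepsilon w^2r/72=3\eta .
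\]

Apply Lemma~\ref{lem:window} with $\Gamma=\bm G$, windows of length one, and $P$ the law at $\rho'$. For window $\{t\}$, one party holds $\bm G$ and generates all other data sets from it. The other party holds $\bm Y_t$. They run the estimator by exchanging $2pS$ bits. The entries of $\bm G$ and $\bm Y_t$ are standard normal pairs with correlation $\rho'$ or $\rho$, so Lemma~\ref{lem:two}(a) applies with $\delta=2\varepsilon\rho$ and $\delta^2\le1/3$. With \eqref{eq:test},
\[
0.18\le4n\varepsilon^2\rho^2\min\{2pS,r^2\}.
\]
Substituting $\varepsilon$ and $\rho$ proves \eqref{eq:lower}.
\end{proof}

\subsection{Gaussian Fisher Information}

The preceding models choose the noise freely and may have indefinite sample Hessians. In Gaussian regression the mean Hessian determines the whole data law. A single observation can also fit in memory, so treating observations one at a time would lose a factor $d$. We instead pass from noise to signal through perturbations that stay fixed over longer and longer windows.

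\begin{theorem}[Gaussian lower bound]\label{thm:gauss}
Let $d\ge d_0$, $0<\eta\le cd$, and $d\le pS\le d^2$. Suppose an $(n,p,S)$-estimator of $\log\det\bm F$ is $\eta$-accurate for all Gaussian regressions with $\bm I\preceq\bm F\preceq\kappa\bm I$. Then
\begin{equation}
n+d\ge\frac{c\,d^3}{\Lambda\,pS\,\eta^2},
\label{eq:gauss}
\end{equation}
where $\Lambda=1$ if $p=1$, and $\Lambda=\log^2(2d^2/(pS))$ otherwise.
\end{theorem}
\begin{proof}
The response errors do not depend on $\bm F$, so we fix them along with the estimator's random numbers. If $d$ is odd, we do the same with one extra independent coordinate of each regressor. For independent $\bm u_t\sim\mathcal N(\bm0,\bm I_r/r)$ and $\bm z_t\sim\mathcal N(\bm0,\bm I_r)$, let $P_a$ be the law of the regressors $\bm x_t=\kappa^{1/4}(\sqrt r\,\bm u_t,\bm y_t)$ with
\[
\bm y_t=\sqrt a\,\bm G\bm u_t+\sqrt{1-a}\,\bm z_t .
\]
Given $\bm G$, they are independent and normal with covariance
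\begin{equation}
\bm F_a=\sqrt\kappa\begin{pmatrix}\bm I&\sqrt{a/r}\,\bm G^\top\\\sqrt{a/r}\,\bm G&\frac ar\bm G\bm G^\top+(1-a)\bm I\end{pmatrix}.
\label{eq:Fa}
\end{equation}
The Schur complement gives $\log\det\bm F_a=r\log(\kappa(1-a))$. Fix $a=a(\kappa)\le1/8$ so small that \eqref{eq:good} implies $\bm I\preceq\bm F_{a'}\preceq\kappa\bm I$ for all $a'\le2a$. Put $\varepsilon=3\eta/r\le a$. The targets under $P_a$ and $P_{a+\varepsilon}$ differ by at least $3\eta$.

Write $K=pS$ and $\sigma^2=1-a-\varepsilon\ge3/4$. Let $B$ be the largest power of two not exceeding $r$. Append unused observations so that their number $\bar n\le n+d$ is a multiple of $B$. For $b=1,2,4,\ldots,B$, divide the indices into windows of length $b$, and define $Q_b$ by
\begin{equation}
\bm y_t=(\sqrt a\,\bm G+\sqrt\varepsilon\,\bm G_{\mathcal W})\bm u_t+\sigma\bm z_t,\qquad t\in\mathcal W,
\end{equation}
with an independent standard $\bm G_{\mathcal W}$ for each window. For a given window, let $\bm U$ and $\bm Y$ have columns $\bm u_t$ and $\bm y_t$. Since $b\le r$, $\E\|\bm U\|_2^4\le C$. Let $\Gamma$ consist of $\bm G$ and all $\bm u_t$. Divergences between the laws $P_a$, $P_{a+\varepsilon}$, and $Q_b$ will refer to $(\bm G,M)$. Put
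\[
\mathcal E=\bar n\varepsilon^2K/r .
\]

\emph{Step 1: $\KL(P_{a+\varepsilon}\|Q_B)\le C\mathcal E$.} Apply Lemma~\ref{lem:window} to windows of length $B$. Condition on all $\bm u_t$. In one window, take a thin singular value decomposition $\bm U=\bm A\operatorname{diag}(s_k)\bm O^\top$. Condition also on $\bm G(\bm I-\bm A\bm A^\top)$, which is independent of $(\bm G\bm A,\bm Y)$. One party holds $\bm G\bm A$, hence knows $\bm G$, and generates the other windows. The other party holds $\bm Y\bm O$.

Corresponding entries of $\bm G\bm A$ and $\bm Y\bm O$ form independent normal pairs. Under either law for this window, the entries in column $k$ of $\bm Y\bm O$ have variance $\omega_k^2=(a+\varepsilon)s_k^2+\sigma^2$. The two correlations are $\rho_k'=\sqrt{a+\varepsilon}\,s_k/\omega_k$ and $\rho_k=\sqrt a\,s_k/\omega_k$. Since $1-\rho_k\ge\sigma^2/(2\omega_k^2)$,
\[
\frac{\rho_k'-\rho_k}{1-\rho_k}\le\frac{\varepsilon s_k\omega_k}{\sqrt a\,\sigma^2}\le C\varepsilon(1+\|\bm U\|_2^2).
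\]
The left side is below one. Apply Lemma~\ref{lem:two}(a) with $\delta$ equal to its maximum over $k$, and average. Each of the $\bar n/B\le2\bar n/r$ windows contributes at most $C\varepsilon^2K$.

\emph{Step 2: $\KL(Q_b\|P_a)\le2\bar nb\varepsilon^2$.} This holds even if all data are retained. Given $\Gamma$, the $r$ rows of $\bm Y-\sqrt a\,\bm G\bm U$ are independent centered normal vectors. Their covariance is $(1-a)\bm I+\varepsilon(\bm U^\top\bm U-\bm I)$ under $Q_b$ and $(1-a)\bm I$ under $P_a$. Use $x-1-\log x\le(x-1)^2$ for $x\ge1/2$. The divergence per window is at most
\[
\frac{r\varepsilon^2}{2(1-a)^2}\,\E\|\bm U^\top\bm U-\bm I\|_F^2=\frac{\varepsilon^2b(b+1)}{2(1-a)^2}\le2\varepsilon^2b^2 .
\]

\emph{Step 3: $\KL(Q_{2b}\|Q_b)\le C\mathcal E$ for $2b\le B$.} Apply Lemma~\ref{lem:window} to windows of length $2b$, and condition on $\Gamma$. Give the two halves of one window to the two parties. The first party also generates the other windows, which are independent of this one. Announcing the states at the start, middle, and end of the window takes $3K$ bits.

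Let $\bm U_1,\bm U_2$ be the halves of $\bm U$. Under both laws, a row of half $j$ of $\bm Y$ has the same known mean and covariance $\varepsilon\bm U_j^\top\bm U_j+\sigma^2\bm I$. The cross-covariance is $\varepsilon\bm U_1^\top\bm U_2$ under $Q_{2b}$ and zero under $Q_b$. In canonical coordinates, Lemma~\ref{lem:two}(a) applies with all $\rho_i=0$ and $\delta\le\varepsilon\|\bm U_1^\top\bm U_2\|_2/\sigma^2$. Given $\bm U_1$, the matrix $\bm U_1^\top\bm U_2$ has the law of $(\bm U_1^\top\bm U_1/r)^{1/2}$ times a standard $b\times b$ matrix. Thus $\E\delta^2\le C\varepsilon^2b/r$. Summing over the $\bar n/(2b)$ windows proves the claim.

\emph{Step 4: if $p=1$, then $\KL(Q_B\|P_a)\le C\mathcal E$.} Condition on $\bm G$, and let $M_t$ be the state after observation $t$. Under $P_a$, $\bm x_t$ is independent of $M_{t-1}$. By data processing and the chain rule, the divergence between the laws of the state increases at time $t$ by at most
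\[
I(M_{t-1};\bm x_t)+2\varepsilon^2 .
\]
The information is computed under $Q_B$, and the last term is the single-observation bound from Step 2.

Let $\mathcal W$ be the window containing $t$. The vector $\bm u_t$ is independent of $(M_{t-1},\bm G_{\mathcal W})$. Given $\bm u_t=\bm u$, Lemma~\ref{lem:two}(b) gives
\[
I(M_{t-1};\bm y_t)\le2\varepsilon\|\bm u\|_2^2\,I(M_{t-1};\bm G_{\mathcal W}\bm u).
\]
For any orthonormal basis $\bm e_1,\ldots,\bm e_r$, the vectors $\bm G_{\mathcal W}\bm e_i$ are independent. Therefore $\sum_iI(M_{t-1};\bm G_{\mathcal W}\bm e_i)\le I(M_{t-1};\bm G_{\mathcal W})$. The direction of $\bm u_t$ is uniform and independent of its length, so averaging over bases yields
\[
I(M_{t-1};\bm x_t)\le(2\varepsilon/r)\,I(M_{t-1};\bm G_{\mathcal W}).
\]
Now condition on $\bm U$ and the state entering $\mathcal W$. They are jointly independent of $\bm G_{\mathcal W}$, so the last information cannot decrease. The $S$-bit state $M_{t-1}$ becomes a function of $\bm Y$, and Lemma~\ref{lem:two}(b) gives $I(M_{t-1};\bm G_{\mathcal W})\le2\varepsilon S\,\E\|\bm U\|_2^2$. Each observation thus adds at most $C\varepsilon^2(S/r+1)$. Since $S\ge r$, the claim follows.

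\emph{Step 5: combining the bounds.} For $p=1$, apply Pinsker's inequality to Steps 1 and 4 and add the total variation distances. For $p>1$, let $b_0$ be the largest power of two not exceeding $\min\{B,K/r\}$, and do the same along
\[
P_a,\ Q_{b_0},\ Q_{2b_0},\ \ldots,\ Q_B,\ P_{a+\varepsilon}.
\]
This chain has $\mathcal O(\log(2d^2/K))$ links, each of divergence at most $C\mathcal E$ by Steps 1--3. In both cases \eqref{eq:test} gives $0.3\le C\sqrt{\Lambda\mathcal E}$, which implies \eqref{eq:gauss}.
\end{proof}

\subsection{Parameter Dependence and Optimal Cost}

\begin{corollary}[Optimal number of visits]\label{cor:rate}
Let $d\ge d_0$, $S\le d^2$, and $0<\eta\le cd$. Let $V_\star$ be the least $np$ among $(n,p,S)$-estimators of $\mathcal L$ that are $\eta$-accurate under Assumption~\ref{ass}. Put $V_0=vd^3/(S\eta^2)$. Then $V_\star\ge cV_0$, and one pass attains the following bounds.
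\begin{enumerate}
\item[(i)] $V_\star\le CV_0\log(2vd)$, provided that $\eta\le d/\sqrt{S\log d}$ and $S\ge C[d\log(2vd)+\log(2+1/\eta)]$.
\item[(ii)] $V_\star\le CV_0$, provided that $\eta\le\min\{e^{-\log^2d},1/v\}$ and $S\ge C\log^2(1/\eta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound and Theorem~\ref{thm:high} gives (ii). For (i), take $q=\lfloor cS/(d\log(2vd))\rfloor$ in Theorem~\ref{thm:block}. The function $\eta^2\log(2d/\eta)$ increases on $(0,d]$, so it is at most $2d^2/S$ in the stated range. This absorbs the second term of \eqref{eq:nblock}.
\end{proof}

Table~\ref{tab} lists three cases in which the bounds agree up to constants.

\begin{table}[htb]
\centering
\caption{Optimal order of data-set visits for fixed $\kappa$. Ranges (i) and (ii) are those of Corollary~\ref{cor:rate}.}
\label{tab}
\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}lll@{}}
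\toprule
Model class & Range & Visits\\
\midrule
Assumption~\ref{ass}, $v=\Theta(1/d)$ & (i) & $d^2/(S\eta^2)$\\
Assumption~\ref{ass} & (ii) & $vd^3/(S\eta^2)$\\
Gaussian regression, $p=1$ & (ii), $S\ge d$ & $d^3/(S\eta^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}

The following three examples are analytical consequences of the bounds.

\subsection{Example 1: Storage of a Few Vectors}

SPSA-SLQ at depth $m\le d$ stores $\mathcal O(md)$ numbers and uses each simulated data set once \cite{zs}. With $w$-bit numbers it is an $(n,1,\mathcal O(wmd))$-estimator. By Theorem~\ref{thm:lower}, it needs $\Omega(vd^2/(wm\eta^2))$ data sets to be $\eta$-accurate on our class. So does every modification with the same storage, including one with exact derivatives. At $q=d$, Algorithm~\ref{alg} needs only $\mathcal O(vd[\eta^{-2}+\log(2d/\eta)])$. For quadratic criteria, the leading term of its evaluation count $4dqn$ is $\mathcal O(vd^3/\eta^2)$ at every width. A smaller memory spreads these evaluations over more data sets.

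\subsection{Example 2: Large Regression Data Sets}

Let $d=2r$, and draw $\bm Y=\sqrt a\,\bm G+\sqrt{1-a}\,\bm Z$ with a new standard $\bm Z$ for each data set. Let the data set contain $r$ unit-variance linear regression observations with regressors $\kappa^{1/4}(\bm e_i,\bm Y\bm e_i/\sqrt r)$, where $\bm e_i$ are the coordinate vectors. Its sample Hessian is positive semidefinite, and its FIM is \eqref{eq:Fa}. For symmetric $\bm A$, the gradient of $\langle\bm A,\Hh\rangle$ in $\bm Y$ is $2\sqrt\kappa(\bm A_{21}/\sqrt r+\bm A_{22}\bm Y/r)$. On \eqref{eq:good}, the Gaussian Poincar\'e inequality gives \eqref{eq:var} with $v=C/d$.

Choose $a,\varepsilon$ as in Theorem~\ref{thm:gauss}. The last paragraph of the proof of Theorem~\ref{thm:lower} applies to the correlations $\sqrt a$ and $\sqrt{a+\varepsilon}$, with $\delta\le C\varepsilon$. It gives $np\ge cd^2/(S\eta^2)$. The first row of Table~\ref{tab} therefore remains valid when the class is restricted to regression FIMs.

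\subsection{Example 3: Design Criteria}

The two log-determinants in the proof of Theorem~\ref{thm:gauss} do not depend on $\bm G$. Bound \eqref{eq:gauss} thus also applies to deciding whether a design has a larger log-determinant than a known reference, given a gap of at least $\eta$. Theorem~\ref{thm:lower} covers the A-optimality criterion $\tr\bm H^{-1}$ as well. In contrast, one running sum estimates $\tr\bm H$ with variance at most $vd/n$. Among criteria $\tr f(\bm H)$ with $f\in C^2[1,\kappa]$, exactly the affine ones escape the memory penalty.

\section{Conclusion}

Although a log-determinant is a single number, estimating it at the full-matrix statistical rate requires memory of order $d^2$ in the worst case. For well-conditioned expected Hessians, an estimator with $S\le d^2$ bits needs order $d^2/S$ times as many data-set visits, and one-pass methods match this cost in the ranges of Corollary~\ref{cor:rate}.

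The lower bounds concern sequential passes and do not cover replay of data sets in an arbitrary order. The optimal dependence on $\kappa$, and whether the factor $\log(2vd)$ is necessary at moderate accuracy, are not settled here.

\end{document}
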